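\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathbb{G}}

\begin{document}
\title{Additive Energy and the Key Size of Two-Server Function Secret Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In two-server aggregation systems such as Prio, a client sends each server a key, and the keys expand to additive shares of its vector. We ask how short the keys can be when the vector comes from a given set $F$ and the only cryptographic tool is a random oracle with $\lambda$-bit security.

We relate the answer, for every $F$, to one quantity from additive combinatorics: the largest collision entropy $\En_\lambda(F)$ of a sum of $\lambda$ i.i.d.\ elements of $F$. Every $F$ can be shared with error $\eta$ and keys of $O(\En_\lambda(F)+\lambda\log(1/\eta))$ bits, using one block-sparse distributed point function and unbounded local computation. We prove a matching lower bound of $\Omega(\En_\lambda(F))-O(\lambda)$ for \emph{puncturing schemes}, a class that contains our construction and the standard tree construction and allows arbitrary nonlinear keys. For unrestricted schemes whose servers read $Q\le 2^{\lambda/60}$ oracle bits, we prove the same bound with $\lambda/\log Q$ summands, for keys of up to $c\lambda^2/\log Q$ bits, where $c>0$ is a constant.

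Among puncturing schemes, it follows that sharing $k$ points, each from a domain of size $N\ge\lambda^2$, takes $\Theta(k\lambda\log N)$ bits. We also give an efficient scheme that shares long low-precision vectors modulo any $q\le 2^\lambda$ with $O(\log\lambda)$ bits per entry.
\end{abstract}

\section{Introduction}

Private aggregation in the model of Prio~\cite{CB17} begins with each client splitting its vector into two additive shares. Written out in full, a share is as long as the vector, with a whole field element for each coordinate. Function secret sharing~\cite{GI14,BGI15} replaces the shares by short keys when the vector has structure. The main example is the distributed point function (DPF) of Boyle, Gilboa and Ishai~\cite{BGI16}, which hides the position of one non-zero entry among $N$ using $O(\lambda\log N)$ bits.

Asi, Feldman, Keller, Rothblum and Talwar~\cite{AFKRT25} observed that this is too much to pay for each entry of a sparsified gradient. Their protocol, PREAMBLE, samples whole blocks of coordinates and pays for each position once per block. They propose block-sparsity as the right interface between compression and cryptography.

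This proposal raises a question about all other kinds of structure. A gradient could be sparse, have low rank, or have small entries. Which of these properties can symmetric cryptography turn into short keys? Must each hidden position cost $\lambda$ bits? Must each small entry cost a field element?

In this work, we address these questions through a single invariant. Let $G$ be a finite abelian group. For a distribution $\mu$ on $G$ and a non-empty set $F\subseteq G$, define
\[
\En_T(\mu)=-\log\Pr[X_1+\dots+X_T=X'_1+\dots+X'_T],\qquad
\En_T(F)=\max_{\mu\text{ on }F}\En_T(\mu),
\]
where all $2T$ variables are independent samples from $\mu$. The probability is the normalized $T$-fold \emph{additive energy}. At $T=1$ we get $\log|F|$, the cost of sending an element of $F$ in the clear. As $T$ grows, $\En_T(F)$ increases to the logarithm of the size of the subgroup generated by $F-F$, the cost of ordinary additive sharing. Our results place $\lambda$-bit symmetric cryptography at $T\approx\lambda$.

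\begin{itemize}
\item \textbf{A construction for every set.} Any $F$ can be shared with error $\eta\ge 2^{-\lambda}$ and keys of $O(\En_\lambda(F)+\lambda\log(1/\eta))$ bits (Theorem~\ref{thm:upper}). The only cryptographic component is one $1$-block-sparse DPF. The local computation is not efficient in general.

\item \textbf{A matching lower bound for puncturing schemes.} Roughly, these are schemes in which the servers make the same sequence of oracle calls outside a hidden set of positions, where their seeds are unpredictable to each other (Definition~\ref{def:punct}). They need keys of $\Omega(\En_\lambda(F))-O(\lambda)$ bits, however many calls they make (Theorem~\ref{thm:punct}). This determines their optimal key size at constant error, for every $F$, up to a constant factor and an additive $O(\lambda)$. In this sense the block-sparse DPF is complete for the class.

\item \textbf{A lower bound for unrestricted schemes.} If each server reads $Q\le 2^{\lambda/60}$ oracle bits, the keys have $\Omega(\min\{\En_T(F),\lambda T\})-O(T)$ bits, where $T=\lfloor\lambda/\log Q\rfloor$ (Theorem~\ref{thm:general}).

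\item \textbf{Consequences for aggregation.} For positions drawn from domains of size at least $\lambda^2$, the tree DPF, its $k$-fold repetition and its block version have asymptotically optimal keys among puncturing schemes (Corollary~\ref{cor:apps}). On the other hand, a field element per entry is unnecessary. An efficient scheme sends $O(\log\lambda)$ bits per low-precision entry when the modulus and the dimension are at most $2^\lambda$ (Theorem~\ref{thm:small}). This is optimal among puncturing schemes when the modulus exceeds $\lambda$.
\end{itemize}

\subsection*{Overview of Techniques}

Write the shares as $y_0$ and $y_1=y_0+x$. Suppose that $y_0$ lies in a known set of size $2^h$, and that each share leaks at most $t$ bits about $x$. Then a random walk with steps from $F$ and $-F$ can stay near that set with probability $2^{-O(t)}$ per step. It therefore often returns to its start, which gives $\En_T(F)\le h+O(Tt)$. Conversely, a small value of $\En_T(F)$ yields such leaky sharings. Our theorems say that the random oracle serves to remove this leakage, at a price of about $\lambda$ key bits per leaked bit.

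For the construction, we hide a leaky share among $2^{O(t)}$ decoys. A DPF gives the two servers lists that agree everywhere except at the real share. Each server adds up its list, and the decoys cancel.

For the lower bounds, we must identify enough of the oracle answers common to both servers to confine $y_0$, using little advice. Keys of length $s$ pay for only $O(s/\lambda)$ independent common seeds. Naming each seed takes $O(\log Q)$ bits, and this gives the unrestricted bound. For puncturing schemes we reduce the advice to $O(1)$ bits per seed. We regard the evaluation as a network whose cuts are measured by entropy, and extend the counting of important separators in graphs to this setting.

\subsection*{Organization}
Section~\ref{sec:prelims} defines the model. Section~\ref{sec:upper} gives the construction, and Section~\ref{sec:lower} states the lower bounds and proves the lemma they share. Section~\ref{sec:apps} treats sparse and low-precision vectors, and Section~\ref{sec:concl} lists open problems. The appendices complete the two lower bounds.

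\subsection{Additional Related Work}

Gilboa and Ishai~\cite{GI14} showed that non-trivial two-server DPFs require one-way functions. Later work includes a different framework for DPFs~\cite{BGIK22} and faster multi-point schemes~\cite{BGH25}. The black-box lower bounds of~\cite{BMM24,ADV26} concern the number of generator calls in a pseudorandom function. We are not aware of a published lower bound, in terms of $\lambda$, on the key size for general sets $F$.

We use several known ideas. Learning heavy oracle queries is due to Impagliazzo and Rudich~\cite{IR89} and Barak and Mahmoody~\cite{BM09}. Important separators were introduced by Marx~\cite{Mar06}, and Lemma~\ref{lem:sep} is modeled on the branching proof that a graph has at most $4^p$ of them of size at most $p$~\cite{CLL09,MR14}. Extracting a small, poorly expanding set from a return probability follows Arora, Barak and Steurer~\cite{ABS10}. Hiding a sample in a random list is a form of soft covering~\cite{Wyn75}. For additive energy, see~\cite{TV06}.

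Prio+~\cite{AGJOP22} shortens client messages by letting the servers convert shares interactively; our servers expand their keys without interaction. Lifting shares to a larger modulus with a small chance of wraparound is used in homomorphic secret sharing~\cite{BKS19,ACK23}. Theorem~\ref{thm:small} repairs the wraparounds with DPFs.

\section{Preliminaries}\label{sec:prelims}

Logarithms are base $2$, $\lambda$ is a positive integer, and $[n]=\{1,\dots,n\}$. We write $H$ and $I$ for Shannon entropy and mutual information. With $\chi$ a uniformly random character of $G$ and $\hat\mu(\chi)=\E_{x\sim\mu}\chi(x)$,
\[
2^{-\En_T(\mu)}=\|\mu^{*T}\|_2^2=\E_\chi|\hat\mu(\chi)|^{2T}.
\]
Thus $\En_T$ is non-decreasing in $T$, $\En_T/T$ is non-increasing, and $\En_T$ is additive over product distributions.

A random oracle assigns independent uniform values, from finite ranges, to the points of a finite domain. We also allow a public random string $\pi$, independent of the oracle, which all algorithms see and which is not counted in the key size.

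\begin{definition}[Sharing scheme]
A scheme for $F\subseteq G$ with key size $s\ge1$ consists of a randomized oracle algorithm $\mathit{Gen}$, mapping $x\in F$ to keys $k_0,k_1\in\{0,1\}^s$, and a deterministic oracle algorithm for each server $b\in\{0,1\}$, mapping $k_b$ to $y_b\in G$ without repeating a query. The \emph{view} $V_b$ consists of $\pi$, $k_b$, and that server's queries and answers. The scheme is \emph{$(\lambda,\eta)$-secure} if:
\begin{itemize}
\item for every $x\in F$, $\Pr[y_1-y_0=x]\ge1-\eta$;
\item for each $b$, and every \emph{adversary} that receives $V_b$ and makes at most $2^\lambda$ further queries, its output distributions under any two inputs are within statistical distance $\eta$.
\end{itemize}
\end{definition}

Computation is unbounded throughout, and so is the number of queries made by $\mathit{Gen}$.

\begin{definition}[Puncturing scheme]\label{def:punct}
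A \emph{puncturing scheme}, with parameter $\lambda$, has the following form. Each server makes $Q$ queries, and for both servers the $j$-th answer ranges over a set of size $2^{\ell_j}$. Let $v_j=(q_j,a_j)$ be the $j$-th query and answer of server $0$. This server computes an intermediate value $Z$ from its view, and then $y_0$ from $(\pi,k_0,Z)$. Before using the oracle, $\mathit{Gen}$ chooses a set $S\subseteq[Q]$.

Let $n\ge1$ bound the bit length of $(v_1,\dots,v_Q,Z)$, and let $\xi=1/(10n)$. We require that, conditioned on any possible $(\pi,x,S)$:
\begin{enumerate}
\item[(P1)] The servers' $j$-th queries are equal for all $j\in S$. Except with probability $\xi$, they have no other query in common.
\item[(P2)] The law of $(v_1,\dots,v_Q,Z)$ is within statistical distance $\xi$ of its law under any other possible $(\pi,x',S')$.
\item[(P3)] $H(q_j\mid V_1)\ge\lambda$ for all $j\notin S$.
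\item[(P4)] $H(Z\mid V_1)\le s$.
\end{enumerate}
\end{definition}

Condition (P2) says that server $0$'s evaluation does not reveal which calls are shared, and (P3) says that its unshared seeds are secret. For a perfectly correct scheme, (P4) is automatic if $Z=y_0$. Allowing other choices of $Z$ lets the scheme finish with an arbitrary key-dependent step. The queries may be adaptive, and no algebraic form is imposed on the keys.

\paragraph{The tree DPF.}
We recall the construction of~\cite{BGI16}, giving each node of a binary tree with $M\ge2$ leaves its own part of the oracle. At each node, a server holds a $\lambda'$-bit seed and a control bit, and queries the oracle on this pair. If the control bit is set, it adds a correction word from its key to the answer. The result gives the pairs for the two children, or an element of a finite abelian group $K$ at a leaf. For a position $\alpha$ and payload $\beta\in K$, the construction has these properties.
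\begin{itemize}
\item Keys have $O(\lambda'\log M)+\lceil\log|K|\rceil$ bits. The outputs $Z_0,Z_1\in K^M$ differ by $\beta$ at $\alpha$ and agree elsewhere.
\item The servers' queries agree off the path to $\alpha$. On the path, their control bits differ.
\item The law of server $b$'s view does not depend on $(\alpha,\beta)$, and $Z_b$ is uniform. The other server's seeds on the path are uniform and independent of this view.
\end{itemize}
The last property holds because each correction word is masked by part of the other server's fresh answer on the path, and the rest of that answer masks its next seed. Taking $K=\G^B$ gives the $1$-block-sparse DPF of~\cite{AFKRT25}.

Both of our constructions are \emph{assembled} from tree DPFs, in the following sense. $\mathit{Gen}$ chooses positions and payloads without the oracle, and runs an independent tree DPF for each. It adds to $k_b$ further bits determined by $x$, its initial coins and server $b$'s DPF outputs. Then $y_b$ is a function of $k_b$ and those outputs.

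An assembled scheme with $\lambda'\ge\lambda$ is a puncturing scheme. Take $Z$ to be server $0$'s DPF outputs and $S$ to be the nodes off the paths. Conditions (P1)--(P3) are the properties above, and (P4) holds because the payloads have total length at most $s$. Moreover, an adversary's further queries hit a secret seed with probability at most $2^{\lambda-\lambda'}$, and otherwise its new answers are independent of its view. Its advantage is therefore at most the statistical distance between the views plus $2\cdot2^{\lambda-\lambda'}$.

\section{Sharing any set via one block-sparse DPF}\label{sec:upper}

\begin{theorem}[Universal construction]\label{thm:upper}
For every non-empty $F\subseteq G$ and $2^{-\lambda}\le\eta\le1/10$, there is a $(\lambda,\eta)$-secure puncturing scheme for $F$ with key size $O(\En_\lambda(F)+\lambda\log(1/\eta))$. It uses one tree DPF, and each server makes $O(4^{\En_\lambda(F)/\lambda}/\eta^2)$ queries.
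\end{theorem}

In this section, let $E=\En_\lambda(F)$ and $p=4^{-E/\lambda}/64$. For a non-empty $L\subseteq G$, let $\mathrm{ov}_L(x)=|L\cap(L-x)|/|L|$ be the fraction of $L$ that stays in $L$ when $x$ is added.

\begin{lemma}\label{lem:patch}
For every distribution $\mu$ on $F$ there is a set $L$ with $|L|\le4\cdot2^E/p$ and $\E_{x\sim\mu}\mathrm{ov}_L(x)\ge p$.
\end{lemma}
\begin{proof}
The numbers $\|\mu^{*i}\|_2^2$ are non-increasing, equal to $1$ at $i=0$, and at least $2^{-E}$ at $i=\lambda$. So some $i<\lambda$ has $\|\mu^{*(i+1)}\|_2^2\ge2^{-E/\lambda}\|\mu^{*i}\|_2^2$. Put $\phi=\mu^{*i}+\mu^{*(i+1)}$. Then $\|\phi\|_1=2$, $\|\phi\|_2^2\ge2^{-E}$, and
\[
\E_x\sum_y\phi(y)\phi(y+x)\ \ge\ \|\mu^{*(i+1)}\|_2^2\ \ge\ \tfrac14\,2^{-E/\lambda}\|\phi\|_2^2 .
\]
Write each product as its minimum times its maximum. The squared maxima sum to at most $2\|\phi\|_2^2$, so Cauchy--Schwarz gives
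\[
\E_x\sum_y\min\{\phi(y),\phi(y+x)\}^2\ge2p\|\phi\|_2^2 .
\]
With $L_u=\{y:\phi(y)^2>u\}$, the left side is $\int_0^\infty\E_x|L_u\cap(L_u-x)|\,du$. Define $u_0$ by $2\sqrt{u_0}=p\|\phi\|_2^2$. Levels below $u_0$ contribute at most $\sum_y\min\{\phi(y)^2,u_0\}\le2\sqrt{u_0}$. Levels above $u_0$ therefore contribute at least $p\|\phi\|_2^2=p\int_0^\infty|L_u|\,du$. Hence some non-empty $L_u$ with $u>u_0$ has the required overlap. Its size is at most $2/\sqrt{u_0}\le4\cdot2^E/p$.
\end{proof}

Let $M$ be the least power of two with $M\ge128/(p\eta^2)$, and let $\nu$ be the least power of two with $\nu\ge2^{E+1}M$. By the minimax theorem, there is a distribution on sets of size at most $4\cdot2^E/p\le\nu$ under which every $x\in F$ has expected overlap at least $p$. By Carath\'eodory's theorem, we may assume that it is supported on at most $|F|+1\le2^{E+1}$ sets. Rounding its weights to multiples of $1/\nu$ gives a table of $\nu$ sets on which every $x\in F$ has average overlap at least $p/2$.

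For each set $L$ in the table, fix a map $\psi_L:\Z_\nu\to L$ that gives every element at least $\nu/(2|L|)$ preimages. For each $x$, match preimages of $y$ with preimages of $y+x$, for $y\in L\cap(L-x)$. This gives an injection $\sigma_{L,x}$, defined on at least an $\mathrm{ov}_L(x)/2$ fraction of $\Z_\nu$, with
\begin{equation}\label{eq:shift}
\psi_L(\sigma_{L,x}(u))=\psi_L(u)+x.
\end{equation}
Figure~\ref{fig:scheme} describes the scheme.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Client.} Input: $x\in F$.
\begin{enumerate}
\item Use a random affine function over $\mathbb{F}_\nu$ to select pairwise independent, uniform entries $L_1,\dots,L_M$ of the table.
\item Choose $(i,u_0)$ uniformly among the pairs with $u_0$ in the domain of $\sigma_{L_i,x}$, and let $u_1=\sigma_{L_i,x}(u_0)$. If there is no such pair, let $i=1$ and $u_0=u_1=0$.
\item Generate a tree DPF over $\Z_\nu$ with $M$ leaves, position $i$, payload $u_1-u_0$, and $\lambda'=\lambda+\lceil\log(4/\eta)\rceil$. Let $Z_0,Z_1$ be its outputs.
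\item Send each server its DPF key, the affine function, and $c=u_0-Z_0(i)=u_1-Z_1(i)$.
\end{enumerate}
\textbf{Server $b$.} Output $y_b=\sum_{m=1}^M\psi_{L_m}(Z_b(m)+c)$.
\end{minipage}}
\caption{Sharing an element of an arbitrary set $F$.}\label{fig:scheme}
\end{figure}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The scheme is assembled, and its keys have $O(\lambda'\log M+\log\nu)=O(E+\lambda\log(1/\eta))$ bits.

Fix $x$. Let $w_m$ be the density in $\Z_\nu$ of the domain of $\sigma_{L_m,x}$, and let $W=\sum_mw_m$. Then $\E W\ge Mp/4\ge32/\eta^2$, and pairwise independence gives $\mathrm{Var}\,W\le\E W$. So $W\ge16/\eta^2$ except with probability $\eta^2/8$. When $W>0$, the terms with $m\ne i$ cancel in $y_1-y_0$, and \eqref{eq:shift} gives $y_1-y_0=x$.

For security, fix an affine function with $W\ge16/\eta^2$. Let $D_m$ be the domain of $\sigma_{L_m,x}$ if $b=0$, and its range if $b=1$. The pair $(i,u_b)$ is uniform on $\{(m,u):u\in D_m\}$ and independent of server $b$'s view of the DPF. Given that view, the offset equals $c$ with probability $n(c)/(W\nu)$, where
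\[
n(c)=|\{m:Z_b(m)+c\in D_m\}|.
\]
For fixed $c$, this is a sum of independent Bernoulli variables with mean $W$. The expected distance of the offset from uniform is thus at most $1/(2\sqrt W)\le\eta/8$.

Hence $V_b$ is within $\eta/4$ of a distribution that does not depend on $x$. Any adversary has advantage at most $\eta/2+2\cdot2^{\lambda-\lambda'}\le\eta$.
\end{proof}

\section{Lower Bounds: Main Ideas}\label{sec:lower}

We have not optimized the constants in the next two theorems.

\begin{theorem}[Puncturing schemes]\label{thm:punct}
Let $\lambda\ge8$. Every $(\lambda,1/10)$-secure puncturing scheme for $F$ with key size $s$ satisfies
\[
\En_\lambda(F)\le3000s+4\lambda .
\]
\end{theorem}

Together with Theorem~\ref{thm:upper}, this shows that the least key size $s^*$ of such a scheme satisfies $s^*+\lambda=\Theta(\En_\lambda(F)+\lambda)$, with absolute constants.

\begin{theorem}[Unrestricted schemes]\label{thm:general}
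Consider any $(\lambda,1/10)$-secure scheme for $F$ in which the oracle returns single bits and each server makes at most $Q$ queries, where $2\le Q\le2^{\lambda/60}$. If its key size satisfies $s\le\lambda^2/(20000\log Q)$, then for $T=\lfloor\lambda/\log Q\rfloor$,
\[
\En_T(F)\le11000s+4T .
\]
\end{theorem}

An oracle with longer binary answers is covered by counting the bits read. Also $\En_T(F)\ge\En_\lambda(F)/(2\log Q)$, so in its range this bound is within a factor $O(\log Q)$ of the previous one.

Both proofs find a random variable $J$ that confines $y_0$ to a small set, and for which each server can list few candidates. The next lemma shows that this is enough.

\begin{lemma}\label{lem:common}
Run a $(\lambda,1/10)$-secure scheme on $X\sim\mu$. Suppose there are a random variable $J$, sets $L_j\subseteq G$ of size at most $2^h$, and for each server a deterministic adversary that outputs a list of at most $2^t$ values. Suppose that, with probability at least $1/2$, $J$ is in both lists, $y_0\in L_J$, and $y_1-y_0=X$. Then $\En_T(\mu)\le h+2T(t+2)$ for every $T\ge1$.
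\end{lemma}
\begin{proof}
Let $O_b$ consist of $y_b$ and server $b$'s list, and let $P_{b,x}$ be its law on input $x$. Fix $x^*\in F$. Multiply the probability of each outcome by
\[
\prod_{b\in\{0,1\}}\min\{1,\,P_{b,x^*}(O_b)/P_{b,X}(O_b)\}.
\]
By security, this removes mass at most $1/5$. Restrict further to the event in the statement. The resulting measure $P$ has mass at least $1/4$.

Let $\rho_b(j,y)$ be $2^{-t}$ times the probability, on input $x^*$, that $y_b=y$ and $j$ is in server $b$'s list. Each $\rho_b$ has total mass at most $1$, and
\[
P(X=x,\,J=j,\,y_0=y)\le2^t\mu(x)\min\{\rho_0(j,y),\rho_1(j,y+x)\}.
\]
Put $\phi_j(y)=\sqrt{\rho_0(j,y)}$ for $y\in L_j$, and $\phi_j(y)=0$ otherwise. Bound the minimum by the geometric mean, sum, and apply Cauchy--Schwarz:
\[
\tfrac14\le2^t\sum_{j,z}\sqrt{\rho_1(j,z)}\,(\mu*\phi_j)(z)\le2^t\Big(\sum_j\|\mu*\phi_j\|_2^2\Big)^{1/2}.
\]
Since $\sum_j\|\phi_j\|_2^2\le1$, some unit vector $\phi$ supported on at most $2^h$ points has $\|\mu*\phi\|_2^2\ge2^{-2(t+2)}$.

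The weights $w_\chi=|\sum_y\phi(y)\chi(y)|^2/|G|$ sum to $1$, and each is at most $2^h/|G|$. By Parseval's identity and Jensen's inequality,
\[
2^{-2T(t+2)}\le\Big(\sum_\chi w_\chi|\hat\mu(\chi)|^2\Big)^T\le\sum_\chi w_\chi|\hat\mu(\chi)|^{2T}\le2^{h-\En_T(\mu)}.\qedhere
\]
\end{proof}

Appendix~\ref{app:punct} obtains $h=O(s)$ and $t=O(s/\lambda)$ for puncturing schemes. There $J$ is a subset of the shared queries and answers. The subset has to be chosen with care, because $S$ itself may have high entropy: a server can be handed any element of a long hash chain. Appendix~\ref{app:general} obtains $h=O(s)$ and $t=O(s\log Q/\lambda)$ for unrestricted schemes. There $J$ is the transcript of an observer who reads all likely queries and is told the unlikely common ones.

\section{Aggregating sparse and low-precision vectors}\label{sec:apps}

Divide $D=kNB$ coordinates, with values in a non-trivial finite abelian group $\G$, into $k$ groups of $N\ge2$ blocks of $B$ coordinates. Call a vector \emph{partitioned} if each group has at most one non-zero block. These are the vectors produced by partitioned subsampling in~\cite{AFKRT25}. Let $F(\mathcal A)$ be the set of partitioned vectors whose non-zero blocks lie in $\mathcal A\subseteq\G^B$. Lower bounds for $F(\mathcal A)$ also apply to all $k$-block-sparse vectors with such blocks.

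\begin{lemma}\label{lem:energy}
If $\mathcal A$ has a non-zero element and $T\le N$, then
\[
\En_T(F(\mathcal A))\ge k\max\{\En_T(\mathcal A),\ T\log(N/(eT))\}.
\]
Moreover $\En_T(\G^B)=B\log|\G|$, and $\En_T(\{0,1\}^B)\ge\frac B2\log T$ when $\G=\Z_q$ with $q>T$.
\end{lemma}
\begin{proof}
By additivity we may take $k=1$. Fixing the position gives the first term. For the second, fix a non-zero block and choose its position uniformly. The two sums differ if some position is drawn exactly once among the $2T$ samples. A collision thus requires all samples to lie in a set of $T$ positions, which has probability at most $\binom NT(T/N)^{2T}\le(eT/N)^T$.

For the last two claims, use the uniform distribution. For bits, each coordinate collides with probability $\binom{2T}T4^{-T}\le T^{-1/2}$.
\end{proof}

The bound for bits does not grow with $q$. The following efficient scheme attains it.

\begin{theorem}[Low-precision vectors]\label{thm:small}
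Let $1\le\kappa\le\lambda$ and $P=\lceil\lambda\log D+\log q\rceil$. Partitioned integer vectors $x$ with $\|x\|_1\le2kB$ can be shared modulo $q$ by a $(\lambda,2^{-\kappa})$-secure puncturing scheme with key size
\[
O(kB\log P+k\lambda\log N+\kappa P).
\]
It runs in time polynomial in $D$, $\lambda$ and $\log q$.
\end{theorem}
\begin{proof}
Use seeds of length $\lambda'=\lambda+\kappa+1$. In each group, select the non-zero block, or the first block if there is none. Share it modulo $P$ with a tree DPF over $\Z_P^B$. Choose $u\in\Z_P^B$ uniformly, and send both servers the offset that turns server $0$'s share of the selected block into $u$. Both servers add this offset to every block of the group.

Read the resulting shares as integer vectors $u_0,u_1\in\{0,\dots,P-1\}^D$, and let $r=x-(u_1-u_0)$. This vector vanishes outside the selected blocks. Inside them, $r_i\ne0$ exactly when $u_{0,i}+x_i$ leaves $\{0,\dots,P-1\}$. These events are independent, with probabilities at most $|x_i|/P$. Their expected number is at most $2kB/P$. By the Chernoff bound, $r$ has at most $K=\lceil12kB/P\rceil+\kappa$ non-zero entries except with probability $2^{-\kappa}$.

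Share $r$ modulo $q$ with exactly $K$ tree DPFs, padding with zero payloads or dropping excess entries. Server $b$ outputs $u_b$ plus its share of $r$. These $K$ keys take $O(KP)=O(kB+\kappa P)$ bits.

The vector $r$ is determined by $x$ and the values $u$, so the scheme is assembled. A server's DPF views are independent of $x$ and the values $u$. Given those views, the offsets are uniform. Thus the whole view is independent of $x$, and the advantage is at most $2\cdot2^{\lambda-\lambda'}=2^{-\kappa}$.
\end{proof}

\begin{corollary}\label{cor:apps}
Let $\lambda$ exceed a suitable absolute constant, and let $N\ge\lambda^2$. The least key size of a $(\lambda,1/10)$-secure puncturing scheme is
\begin{enumerate}
\item $\Theta(kB\log|\G|+k\lambda\log N)$ for $F(\G^B)$;
\item $\Theta(kB\log\lambda+k\lambda\log N)$ for $F(\{0,1\}^B)$ over $\Z_q$, if $\lambda<q\le2^\lambda$ and $D\le2^\lambda$.
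\end{enumerate}
Unrestricted $(\lambda,1/10)$-secure schemes whose servers read at most $Q$ oracle bits, $2\le Q\le2^{\sqrt\lambda}$, need keys of
\begin{enumerate}
\setcounter{enumi}{2}
\item $\Omega(\min\{k\lambda,\lambda^2/\log Q\})$ bits for $F(\G^B)$, if $Q\le N^{O(1)}$;
\item $\Omega(\min\{m\log\lambda,\lambda^2/\log Q\})$ bits for $\{0,1\}^m$ over $\Z_q$, if $m\ge\lambda$ and $q>\lambda$.
\end{enumerate}
\end{corollary}
\begin{proof}
For the upper bounds, use $k$ tree DPFs, and Theorem~\ref{thm:small} with $\kappa=4$. For the lower bounds, insert Lemma~\ref{lem:energy} into Theorems~\ref{thm:punct} and~\ref{thm:general}. For $T\le\lambda$ we have $\log(N/(eT))\ge\frac14\log N$. The additive terms $4\lambda$ and $4T$ are absorbed when $\lambda$ is large.
\end{proof}

\paragraph{Use in PREAMBLE.}
The privacy and utility analyses of~\cite{AFKRT25} assume that every block has Euclidean norm at most $L$. Before subsampling, round each coordinate, independently and without bias, to a neighboring multiple of $L/\sqrt B$. Blocks then have norm at most $2L$, so those analyses apply with $2L$ in place of $L$. Rounding adds at most $kNL^2/4$ to the expected squared error per client, which is below their bound $kN^2L^2$ on the sampling error.

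After rescaling, the sampled vector is a partitioned integer vector with $\ell_1$ norm at most $2kB$. Theorem~\ref{thm:small} therefore replaces the term $kB\log q$ in the communication by $O(kB\log\lambda+\kappa P)$ when $q,D\le2^\lambda$. This is an asymptotic saving for large $kB$ and $\log q\gg\log\lambda$. It costs the servers $K$ additional DPF evaluations.

\section{Conclusions}\label{sec:concl}

For puncturing schemes with constant error, the cost of sharing a set between two servers is the collision entropy of a $\lambda$-fold sum, up to a constant factor and an additive $O(\lambda)$. One block-sparse DPF attains this cost.

We have not proved the same formula for all random-oracle schemes. Theorem~\ref{thm:general} loses a factor $\log Q$ in the number of summands, and it stops at keys of about $\lambda^2/\log Q$ bits because its adversary enumerates all advice strings. Removing either restriction is open. It would also be useful to know which sets admit an efficient version of Theorem~\ref{thm:upper}, and whether its term $\lambda\log(1/\eta)$ is ever necessary.

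\appendix

\section{Proof of Theorem~\ref{thm:punct}}\label{app:punct}

In both appendices we use the following observation. An outcome that fixes $m$ bits of the oracle has probability at most $2^{-m}$. So the entropy of a transcript is at least the expected number of oracle bits it fixes.

\paragraph{A cut function.}
Fix $\pi$ and one possible pair $(x^*,S^*)$, and call the resulting law the \emph{reference law}. For $R\subseteq[Q]$, write $v_R=(v_j)_{j\in R}$ and $\ell(R)=\sum_{j\in R}\ell_j$. With entropies taken under the reference law, define
\[
g(R)=s+H(v_R,Z)-\ell(R),\qquad e_j(R)=H(q_j\mid v_{R\cap[j-1]}).
\]
The function $g$ is submodular, and $e_j$ is non-increasing in $R$. Let $\Lambda=\lambda-4\ge\lambda/2$. Call $S$ \emph{closed} if $e_j(S)\ge\Lambda$ for every $j\notin S$.

\begin{lemma}\label{lem:cut}
For every $R\subseteq[Q]$,
\begin{equation}\label{eq:cut}
g(R)\ge H(Z\mid v_R)+\sum_{j\in R}e_j(R).
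\end{equation}
Every set $S$ that $\mathit{Gen}$ can choose is closed and has $g(S)\le7s$.
\end{lemma}
\begin{proof}
Let $\ell=\ell([Q])$. Since $H(V_0)\ge\ell$, the non-negative numbers $\ell_j-H(a_j\mid k_0,a_1,\dots,a_{j-1})$ sum to at most $s$. The variables $k_0,a_1,\dots,a_{j-1}$ determine $q_j$ and $v_{[j-1]}$. The chain rule therefore gives $H(v_R)\ge\sum_{j\in R}e_j(R)+\ell(R)-s$, which is \eqref{eq:cut}.

Now condition on a possible $(x,S)$. We have $H(V_b)\le s+\ell$, and (P1) gives $H(V_0,V_1)\ge2\ell-\ell(S)-\xi\ell$. Hence $I(V_0;V_1)\le2s+\ell(S)+1$. The pair $(v_S,Z)$ is a function of $V_0$, and $v_S$ is a function of $V_1$. By (P4),
\[
H(v_S,Z)\le I(V_0;V_1)+H(Z\mid V_1)\le3s+\ell(S)+1.
\]
By (P3), $H(q_j\mid v_{S\cap[j-1]})\ge\lambda$ for $j\notin S$.

By (P2) and Fano's inequality, passing to the reference law changes the entropy of any function of $(v_{[Q]},Z)$ by at most $\xi n+1\le2$. So $S$ is closed, and $g(S)\le4s+3\le7s$.
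\end{proof}

\begin{lemma}[Entropic separators]\label{lem:sep}
There is a randomized procedure that knows $g$ and the functions $e_j$, asks yes/no questions about an unknown closed set $S$, and outputs $R^*\subseteq S$. It satisfies $\E\,g(R^*)\le2g(S)$, and it asks at most $10g(S)/\Lambda$ questions in expectation.
\end{lemma}
\begin{proof}
For $P\subseteq R$, let $f_P(R)=\min\{g(R'):P\subseteq R'\subseteq R\}$. This is non-increasing in $R$. It is also submodular in $R$, as one sees by applying the submodularity of $g$ to two minimizers.

Start with $P=\emptyset$ and $R=[Q]$, and consider $j=1,\dots,Q$ in order. If $e_j(R)<\Lambda$, do nothing. Otherwise define
\[
\delta=f_P(R\setminus\{j\})-f_P(R),\qquad
\delta'=f_P((R\cap S)\setminus\{j\})-f_P(R\cap S).
\]
The procedure knows $\delta$. With probability $\theta=\min\{1,4\delta/\Lambda\}$, it asks whether $\delta'>\delta/4$. If it asks and the answer is yes, it adds $j$ to $P$. In all other cases it removes $j$ from $R$. At the end, it outputs the first minimizer $R^*$ of $f_P(R)$ in a fixed order.

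Before step $j$ we have $P\subseteq R\cap[j-1]\subseteq S$. Indeed, assume this holds and $j\notin S$. Then $e_j(R)\ge e_j(S)\ge\Lambda$ and $\delta'=0$, so $j$ is removed. In particular, the final $R$ lies in $S$.

We track the two values $\mathrm{lo}=f_P(R)$ and $\mathrm{hi}=f_P(R\cap S)$. Initially $\mathrm{lo}\ge0$ and $\mathrm{hi}\le g(S)$. At the end, both equal $\Gamma:=g(R^*)$. Removing $j$ raises them by $\delta$ and $\delta'$, and submodularity gives $0\le\delta'\le\delta$. Adding $j$ to $P$ changes neither value: in that case $\delta\ge\delta'>0$, so all minimizers for both already contain $j$.

Every $j\in P$ has $e_j(R^*)\ge e_j(R)\ge\Lambda$. Thus \eqref{eq:cut} gives $\Lambda|P|\le\Gamma$.

Call a step with $e_j(R)\ge\Lambda$ \emph{cheap} if $\delta'\le\delta/4$, and \emph{costly} otherwise.
\begin{itemize}
\item A cheap step always removes $j$, so the values $\delta$ of the cheap steps sum to at most $\Gamma$. These steps raise $\mathrm{hi}$ by at most $\Gamma/4$ in total, and ask at most $4\E\Gamma/\Lambda$ questions in expectation.
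\item A costly step asks a question, and enlarges $P$, with probability $\theta$. Its expected increase of $\mathrm{hi}$ is $(1-\theta)\delta'\le\theta\Lambda/4$. In expectation, these steps ask $\E|P|\le\E\Gamma/\Lambda$ questions and raise $\mathrm{hi}$ by at most $\E\Gamma/4$.
\end{itemize}
Hence $\E\Gamma\le g(S)+\E\Gamma/2$, and the expected number of questions is at most $5\E\Gamma/\Lambda$. Both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:punct}]
Let $X\sim\mu$, and run Lemma~\ref{lem:sep} on the set $S$ chosen by $\mathit{Gen}$, with independent coins. Put $J=(\pi,R^*,v_{R^*})$ and $t=1400s/\lambda$. By Markov's inequality, more than $t$ questions are asked with probability at most $1/10$.

For a fixed set $R$, call a value $z$ \emph{likely} if its conditional probability given $v_R$, under the reference law, is at least $2^{-140s}$. By \eqref{eq:cut} and Markov's inequality, $Z$ is unlikely with probability at most $g(R)/(140s)$ under that law. Conditioning on $\pi$, $X$, $S$ and the coins fixes $R^*$, and leaves $(v_{[Q]},Z)$ within distance $\xi$ of the reference law. Since $\E\,g(R^*)\le14s$, the actual value $Z$ is unlikely for $R^*$ with probability at most $1/10+\xi\le1/5$.

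Let $L_J$ contain server $0$'s outputs for all keys and all likely values of $Z$. Then $|L_J|\le2^{141s}$. With probability at least $3/5$, the scheme is correct, at most $t$ questions are asked, and $y_0\in L_J$. Fix coins for which this remains true.

For each $\pi$, the procedure is now a binary decision tree, which has at most $2^t$ leaves at depth at most $t$. Each server lists one candidate for each such leaf, using its own queries and answers at the positions in the leaf's set. Since $R^*\subseteq S$, both lists contain $J$ when at most $t$ questions are asked. Lemma~\ref{lem:common} gives
\[
\En_\lambda(\mu)\le141s+2\lambda(t+2)\le3000s+4\lambda.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

Let $X\sim\mu$. Pad the evaluations so that each server makes exactly $Q$ distinct queries, and let $(q_j,a_j)$ be those of server $0$. All entropies below are conditioned on $\pi$.

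\paragraph{The observer.}
We build a transcript $J$, initially $\pi$, and a prefix $A$ of server $0$'s view, initially $k_0$. A point is \emph{read} if $J$ contains its oracle value. For $j=1,\dots,Q$:
\begin{enumerate}
\item Let $C_j=\{q:\Pr[q_j=q\mid J]\ge2^{-\lambda/2}\}$. If $q_j$ is unread, lies outside $C_j$, and is a query of server $1$, set $m_j=q_j$ and call it a \emph{hint}. Otherwise set $m_j=\bot$. Append $m_j$ to $J$.
\item Read the unread points of $C_j$, and the hint if there is one, in a fixed order. Append their values to $J$ one at a time.
\item Append $a_j$ to $A$.
\end{enumerate}
We pad Step 2 to a fixed length with empty moves. At all times, every point answered in both $A$ and $V_1$ has been read.

\begin{lemma}\label{lem:observer}
The expected number $r$ of hints is at most $164s/\lambda$. At the end, $I(V_0;V_1\mid J)\le41s$.
\end{lemma}
\begin{proof}
We track $\Phi=I(A;V_1\mid J)$, which is initially at most $s$. Appending any variable $w$ to $J$ changes $\Phi$ by exactly
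\begin{equation}\label{eq:change}
H(w\mid A,J)+H(w\mid V_1,J)-H(w\mid J)-H(w\mid A,V_1,J).
\end{equation}

\emph{Step 1.} Let $r_j=\Pr[m_j\ne\bot]$. Each possible hint has conditional probability below $2^{-\lambda/2}$, so $H(m_j\mid J)\ge r_j\lambda/2$. The indicator of $m_j\ne\bot$ has entropy at most $r_j\log Q+2/Q$. Since $A$ determines $q_j$, and $V_1$ contains every hint among its $Q$ queries,
\begin{equation}\label{eq:hints}
\sum_jH(m_j\mid A,J)\le r\log Q+2,\qquad\sum_jH(m_j\mid V_1,J)\le2r\log Q+2.
\end{equation}
Over all rounds, Step 1 changes $\Phi$ by at most $-r\lambda/2+3r\log Q+4$.

\emph{Deficiencies.} Consider a process that reveals a sequence of items, each being either a message or the oracle bit at a point determined by the past. The \emph{deficiency} of an oracle item is the probability that its point has no earlier answer, minus the item's entropy given the past. It is non-negative. By the observation opening Appendix~\ref{app:punct} and the chain rule, the total deficiency is at most the total conditional entropy of the messages.

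Apply this to the processes $(A,J)$, $(V_1,J)$ and $(A,V_1,J)$. Their messages are the keys they contain and the $m_j$, and in the third process the $m_j$ are determined by the past. Denote their deficiencies by $d_0$, $d_1$ and $d_{01}$. By \eqref{eq:hints},
\begin{equation}\label{eq:def}
\sum d_0\le s+r\log Q+2,\qquad\sum d_1\le s+2r\log Q+2,\qquad\sum d_{01}\le2s.
\end{equation}

\emph{Step 2.} Condition on $J$, and suppose the next move reads the bit $a$ at the point $q$. Let $U_0$ and $U_1$ be the events that $q$ is not answered in $A$ and in $V_1$, respectively, and let $U_{01}=U_0\cap U_1$. Since $q$ is unread, at least one of $U_0,U_1$ holds, so
\[
\mathbf 1_{U_0}+\mathbf 1_{U_1}-\mathbf 1_{U_{01}}=1.
\]
With $d=1-H(a\mid J)$, the change \eqref{eq:change} is therefore $d+d_{01}-d_0-d_1$.

A bit with $\E(-1)^a=\beta$ has entropy between $1-\beta^2$ and $1-\beta^2/(2\ln2)$. For $\iota\in\{0,1,01\}$, put $\beta_\iota=\E[(-1)^a\mathbf 1_{U_\iota}]$. The event $U_\iota$ is determined by the past of the corresponding process, so Jensen's inequality gives $\beta_\iota^2\le2\ln2\cdot d_\iota$. Hence
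\[
d\le(\beta_0+\beta_1-\beta_{01})^2\le3(\beta_0^2+\beta_1^2+\beta_{01}^2)\le5(d_0+d_1+d_{01}).
\]
After averaging over $J$, the move raises $\Phi$ by at most $4d_0+4d_1+6d_{01}$.

\emph{Step 3.} This raises $\Phi$ by $I(a_j;V_1\mid A,J)$. We have $H(a_j\mid A,J)\le\Pr[q_j\text{ is unread}]$, and an unread $q_j$ is not a query of server $1$. So the increase is at most the deficiency $d_{01}$ of this item.

Adding the three steps and using \eqref{eq:def}, the final value satisfies
\[
0\le\Phi\le21s+20-r(\lambda/2-15\log Q)\le41s-r\lambda/4 .
\]
This proves both claims.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
For a fixed oracle and public string, $y_1-y_0$ takes at most $2^{2s}$ values. Each $x\in F$ is among them with probability at least $9/10$, so $|F|\le2^{2s+1}$.

Let $Y=y_0$ if $y_1-y_0=X$, and $Y=\bot$ otherwise. Then $H(Y\mid V_0)\le1$ and $H(Y\mid V_1)\le2s+2$. Apply \eqref{eq:change} with $w=Y$ to the final transcript. Since mutual information is non-negative,
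\[
H(Y\mid J)\le I(V_0;V_1\mid J)+2s+3\le46s.
\]
Let $L_J=\{y\in G:\Pr[Y=y\mid J]\ge2^{-460s}\}$ and $R=\lfloor1640s/\lambda\rfloor$. By Markov's inequality and Lemma~\ref{lem:observer}, with probability at least $7/10$ the scheme is correct, $y_0\in L_J$, and there are at most $R$ hints.

Either server can reproduce $J$ from the oracle if it knows the round of each hint and its position among that server's own queries. There are at most $(Q^2+1)^R\le2^t$ such descriptions with at most $R$ hints, where
\[
t=3R\log Q\le4920\,s\log Q/\lambda\le\lambda/4 .
\]
The adversary runs the observer on every description, abandons any run that reaches a transcript of probability zero, and lists the results. This takes at most $2^tQ(2^{\lambda/2}+1)\le2^\lambda$ queries, since $1\le\log Q\le\lambda/60$. Lemma~\ref{lem:common} now gives
\[
\En_T(\mu)\le460s+2T(t+2)\le11000s+4T.\qedhere
\]
\end{proof}

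\end{document}
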